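# A Canonical Tester for Data Streams: Optimal Space for Every Symmetric Problem on Sparse Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** A problem about a distribution or a stream is *symmetric* if renaming the domain does not change its answer. For sample complexity, Valiant showed that one canonical tester is nearly optimal for all continuous symmetric properties. Chien, Ligett and McGregor emulated this tester in limited space and asked whether the resulting trade-off between samples and space is optimal. Tight trade-offs have since been found only for individual problems.

We determine the optimal space for every symmetric problem in the sparse regime, where no label is very frequent and a noticeable fraction of the samples are unique. One sketch, computed in one pass without knowing the problem, simulates every small-space algorithm. It needs no extra samples and only a polylogarithmic factor more space. No continuity is assumed, and the no-instances of a testing problem may be arbitrary. The optimal space is given by an explicit distance between fingerprints. The results hold for i.i.d. samples and for fixed multisets in random order, and against any number of passes. Thus, in this regime, random order does not help, and $k$ passes with $s$ bits are worth no more than one pass with about $ks$ bits.

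**Keywords:** data streams, property testing, symmetric properties, random order

## 1 Introduction

Suppose that $m$ samples from an unknown distribution on $[n]$ arrive one at a time, and that our question does not depend on the names of the domain elements. Uniformity, entropy, support size and collision probabilities are all of this kind. For such questions it suffices to know the *fingerprint* $\Phi$ of the sample, where $\Phi_j$ is the number of labels seen exactly $j$ times. Computing the fingerprint, however, takes about as much space as storing the sample.

Valiant [25] proved that a single tester has nearly optimal sample complexity for all weakly continuous symmetric properties. Chien, Ligett and McGregor [12] implemented it on a stream, so that the product of samples and space is roughly the square of the sample complexity. They asked whether this trade-off is optimal and gave evidence that it is not. This leaves open what should take its place:

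*Is there one summary of a stream that is as good as every small-space algorithm, for every symmetric problem?*

We show that there is, for sparse streams. A stream is *$L$-sparse* if no label occurs more than $L$ times, at least $m/L$ labels occur once, and at least $m/L$ labels do not occur. Samples from any distribution with all probabilities at most $1/m$ are typically $O(\log m)$-sparse. Our bounds are tight up to powers of $L\log(mn)$. They do not give tight trade-offs when $L$ is a fixed power of $m$.

### 1) A Canonical Sketch

Define
$$W(\Phi,\Phi')=\sum_{j\ge2}j^2\Big(\sqrt{\Phi_j}-\sqrt{\Phi'_j}\Big)^2 .$$
Our main result, Theorem 4.1, concerns an $L$-sparse fingerprint $\Phi$ and an arbitrary fingerprint $\Phi'$, presented in random order with random labels. An algorithm with $k$ passes and $s$ bits distinguishes them with advantage at most
$$(L\log m)^{O(1)}\sqrt{\frac{ks\,(1+W(\Phi,\Phi'))}{m}} .$$

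Standard sampling and sketching tools match this bound. As a result, a one-pass sketch of about $ks$ bits can output a fingerprint that no such algorithm can tell from the true one (Theorem 5.1). Any symmetric task can then be solved from that fingerprint. For a decision problem whose closest yes- and no-instances are at distance $W^*$, the optimal space is about $1+m/(1+W^*)$.

### 2) Distribution Property Testing

For i.i.d. samples we obtain a canonical testing theorem for space (Theorem 6.2) and a formula for the optimal trade-off (Theorem 6.3). The trade-off depends on the property. For example, detecting a relative change of $\epsilon$ in the $r$-th power sum, with the lower power sums unchanged, can take space $\epsilon^{-2}(n/m)^{r-1}$. Every positive integer therefore occurs as the exponent of a tight trade-off.

Earlier lower bounds treat specific problems. Crouch et al. [13] study collision probability. Diakonikolas et al. [14] give testers for uniformity and closeness, with matching bounds for uniformity in a range of parameters; see also Canonne and Yang [7]. Li and Lyu [20] prove a multi-pass bound for uniformity. Lyu and Huang [22] determine the one-pass trade-off for entropy. Several of these results extend beyond the sparse regime or have sharper logarithmic factors than ours.

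### 3) Data Streams

Random order can help greatly, as it does for the median [17]. Lower bounds that survive random order are known for particular problems, such as distinct elements [8] and the needle problem [4, 21]. Characterizations of whole classes, such as sums of functions of frequencies [6] and symmetric norms [3], concern adversarial order. Ghazi, Kamath and Sudan [15] characterize two-party permutation-invariant problems up to a polynomial. Chen, Indyk and Woodruff [11] give optimal algorithms for estimating the fingerprint itself to a prescribed accuracy.

The core of our proof is a bound for approximately counting labels that occur $j$ times. For $j=2$ this resembles the Gap-Hamming problem [9, 18]. For larger $j$, a party holding two of the occurrences can do the counting alone. Woodruff and Zhang [26] compose gap problems with multiparty disjointness by designing a suitable input distribution. We must instead handle whatever fingerprints we are given, and we use a direct second-moment argument.

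The argument borrows the cut-and-paste lemma [2] and the pinning method [23, 24]. Replacing a score by terms with the same conditional expectation is also used in [22].

**Notation:** The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $L\log(mn)$. Other implied constants are absolute unless stated otherwise. We write $d_{TV}$ for total variation distance and $h(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$. A *singleton* is a label that occurs once. Throughout, $m\ge2$ and $L\ge2$ are integers.

## 2 Symmetric Streams: Background and Preliminaries

An algorithm makes $k$ passes over the same sequence and keeps $s\ge1$ bits between items. Its *cost* is $S=ks$. Its transitions may be arbitrary, randomized and time-dependent, and its output is obtained from its final state. As in [12], post-processing is not charged. The lower bounds allow a free read-only random string, while the upper bounds pay for the random bits they store.

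For a fingerprint $\Phi=(\Phi_0,\Phi_1,\dots)$, let $\mathcal A(\Phi)$ be the output distribution of algorithm $\mathcal A$ on a uniformly random sequence in $[n]^m$ with that fingerprint.

**Definition 2.1.** *A fingerprint is* $L$-sparse *if $\Phi_j=0$ for all $j>L$, and $\Phi_0,\Phi_1\ge m/L$.*

Note that $\sqrt W$ is a Euclidean distance and so obeys the triangle inequality.

**Example:** Some condition like sparsity is needed. Let every label in one stream occur twice, and let another stream have one such pair replaced by two singletons. Then $W=O(1/m)$, yet the XOR of all labels distinguishes the streams with $O(\log n)$ bits.

### 2.1 Preliminary Results

For the lower bounds, fix the read-only random string and a function $f$ from final states to $[0,1]$. It suffices to bound changes in $\mathbb E f$. We may assume that every transition has positive probability: jump to a random state with a tiny probability at each step, and let that probability tend to zero.

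We generate the random order by giving each item an independent uniform *time* in $[0,1]$. Our streams contain ordinary items and two special kinds.

- A *coin* is an item that owns an ordered pair of labels. It carries the first if its fair sign $\xi$ is $+1$, and the second otherwise.
- A *group* consists of $j\ge2$ items and owns labels $x,y_1,\dots,y_j$. In *state* $U\subseteq[j]$, item $u$ carries $x$ if $u\in U$, and $y_u$ otherwise.

Owned labels are drawn uniformly without replacement from the labels not otherwise used. Thus a coin is always a singleton, and moving a group from state $\emptyset$ to state $[j]$ merges $j$ singletons.

Some coins are declared *hidden*, which affects only the analysis. Let $\omega$ record all times, all ordinary and owned labels, which coins are hidden, and the signs of the other coins. When one or two groups are under discussion, $\omega$ also records the states of all other groups.

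Partition $[0,1]$ into intervals, called *blocks*. The partition may depend on $\omega$. The *transcript* $\pi$ lists the memory states at block boundaries in every pass. Given $\omega$ and the group states,
$$\Pr[\pi]=\prod_t F_t(\pi). \tag{1}$$
Here $F_t$ is the probability that block $t$ turns its $k$ recorded entry states into its $k$ recorded exit states. The probability is over the block's hidden coins and the algorithm's moves within it. Consequently, given $(\pi,\omega)$ and the group states, hidden coins in different blocks are independent.

For a given group, let $P_U$ be the law of $\pi$ given $\omega$ and state $U$. Write $P_u=P_{\{u\}}$ and $A_u=P_u/P_\emptyset$. If the group's items lie in distinct blocks, then (1) gives
$$P_U/P_\emptyset=\prod_{u\in U}A_u. \tag{2}$$
The ratio $A_u$ depends on $\pi$ only through the boundary states of the block $I$ containing $u$. Hence $h(P_u,P_\emptyset)$ does not depend on how the rest of $[0,1]$ is partitioned, and we denote it by $h_u(I)$.

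Suppose we turn item $u\notin U$ into a hidden coin with pair $(x,y_u)$ and put $\beta=\mathbb E[\xi\mid\pi,\omega]$. Then $\mathbb E[\beta^2\mid\omega]=\frac12\sum(P-Q)^2/(P+Q)$, where $P=P_{U\cup\{u\}}$ and $Q=P_U$. Therefore
$$\mathbb E[\beta^2\mid\omega]\le h(P_{U\cup\{u\}},P_U)^2\le2\,\mathbb E[\beta^2\mid\omega]. \tag{3}$$

**Lemma 2.2.** *Suppose there are at least $M$ hidden coins. Condition on the times of all items other than $u$ and these coins. Then for every interval $I$,*
$$\mathbb E\big[\mathbf 1\{u\text{ lies in }I\}\,h_u(I)^2\big]\le4S/M.$$

*Proof.* Make $u$ a hidden coin as above, with $U=\emptyset$, and fix $\omega$. Given all coins and random moves outside $I$, the transcript is determined by the $k$ exit states of $I$. So it carries at most $S$ nats of information about the hidden coins in $I$.

These coins are independent. By Pinsker's inequality, a coin with posterior mean $\beta_i$ accounts for at least $\mathbb E\beta_i^2/2$ nats. Hence $\sum_{i\text{ in }I}\mathbb E\beta_i^2\le2S$. Item $u$, with its time and labels, is exchangeable with the other hidden coins, so its expected share of this sum is at most $2S/M$. Now apply (3). ∎

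The next lemma handles frequent labels. It is a form of the needle lower bound [4, 21] in which the advantage is linear in the cost, as in the disjointness bound of Braverman and Moitra [5].

**Lemma 2.3.** *If there are $M\ge2$ coins, moving one group from state $\emptyset$ to state $[j]$ changes $\mathbb E f$ by $O(j^2S\log M/M)$.*

*Proof.* Hide all the coins. Let $I_u$ be the largest dyadic interval containing item $u$ and no other item of the group. These intervals are disjoint, and we complete them to a partition. If $I_u$ has length $2^{-\ell}$, it is the sibling of the dyadic interval of that length around another item of the group. Lemma 2.2 and $h^2\le2$ give
$$\mathbb E\,h_u(I_u)^2\le j\sum_{\ell\ge1}\min\{4S/M,\,2^{1-\ell}\}=O(jS\log M/M). \tag{4}$$

Fix $\omega$ and take expectations under $P_\emptyset$. Put
$$\alpha_u=A_u-1,\qquad X=\sum_u\alpha_u,\qquad Q=\sum_u\psi(\alpha_u),\qquad \psi(a)=\min\{|a|,a^2\}.$$
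Then $\mathbb EX=0$. Also $\mathbb EQ\le6\sum_uh_u(I_u)^2$, because $\psi(a)\le6(\sqrt{1+a}-1)^2$.

Averaging (2) over all $U$ gives $\mathbb E\prod_u(1+\alpha_u/2)=1$. For $a\ge-1/2$ we have $\ln(1+a)\ge a-\psi(a)$. So $Y=X/2-Q$ satisfies $\mathbb Ee^Y\le1$, and
$$\mathbb E(Y-1)_+\le\mathbb E(e^Y-1-Y)\le\mathbb EQ.$$

Let $Z=1+X-\prod_u(1+\alpha_u)$, which has mean zero. If every $\alpha_u\ge-1/2$, the product is at least $e^{X-Q}$, and so $Z\le Q$. Otherwise $Q\ge1/4$, and $Z\le1+X\le14Q+2(Y-1)_+$. Thus $\mathbb E|Z|=2\mathbb EZ_+\le32\,\mathbb EQ$, which says that
$$\Big\|P_{[j]}-P_\emptyset-\sum_u(P_u-P_\emptyset)\Big\|_1=O\Big(\sum_uh_u(I_u)^2\Big).$$
After averaging over $\omega$, the function $f$ has the same mean under $P_u$ as under $P_\emptyset$, since $x$ and $y_u$ are interchangeable. The lemma follows from (4). ∎

## 3 Counting Repeated Labels

Applying Lemma 2.3 repeatedly ignores the fact that existing repeated labels conceal new ones. The following theorem captures this effect.

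**Theorem 3.1.** *Let $j,M\ge2$ and $1\le b\le M$. Consider a stream made of any fixed multiset, $2M$ coins, $(j-1)M$ further singletons with fresh random labels, and $b$ groups of size $j$. Each group $c$ has an independent fair sign $\sigma_c$. Its state is $[j]$ if $\sigma_c=+1$, and $\emptyset$ otherwise. Then*
$$\Big|\mathbb E\Big[f\sum_c\sigma_c\Big]\Big|=O\Big(j^4\log M\sqrt{bS/M}\Big).$$

Cauchy–Schwarz alone gives $\sqrt b$. To improve this, we subtract from each $\sigma_c$ a variable $D_c$ that is close to it but uncorrelated with the transcript. We must then bound the correlations $\mathbb E[D_cD_{c'}]$. These arise only in blocks shared by the two groups, and we expand them in the interaction within such blocks. The quadratic part is small by a pinning argument (Lemma 3.5). The linear part is bounded on the side we need because a variance cannot be negative (Lemma 3.6).

Choose $\nu$ uniformly from $\{M,\dots,2M-1\}$ and hide the first $\nu$ coins. Until the end of the proof, fix a power of two $T\ge2$ and use $T$ blocks of equal length. Let $\chi_c$ indicate that the items of group $c$ lie in distinct blocks, but would not with $T/2$ blocks.

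**Lemma 3.2.** *In any stream with at least $M$ hidden coins, the variable $H_c=\chi_c\max_{U,U'}h(P_U,P_{U'})^2$ has mean at most $8j^4S/M$.*

*Proof.* Write $h_u=h(P_u,P_\emptyset)$. If $\chi_c=1$, some pair of the group's items lies in sibling blocks. For a pair containing $u$, Lemma 2.2 bounds the contribution to $\mathbb E[\chi_ch_u^2]$ by $4S/M$. Any other pair lies in sibling blocks with probability $1/T$, and summing Lemma 2.2 over all $T$ blocks gives the same bound. Hence $\mathbb E[\chi_ch_u^2]\le2j^2S/M$.

When $\chi_c=1$ and $u\notin U$, equation (2) gives $P_{U\cup\{u\}}P_\emptyset=P_UP_u$. Therefore $h(P_{U\cup\{u\}},P_\emptyset)=h(P_U,P_u)$. By induction and the triangle inequality, $h(P_U,P_\emptyset)\le\sum_uh_u$. Thus $H_c\le4j\chi_c\sum_uh_u^2$. ∎

For $A>0$ define
$$w(A)=\max\{0,\ \min(1,A)-|A-1|\}.$$
This function is 2-Lipschitz and vanishes outside $(1/2,2)$. It satisfies
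$$w(A)=A\,w(1/A),\qquad w(A)\le\min(1,A),\qquad 1-w(A)\le4|\sqrt A-1|. \tag{5}$$
With the ratios $A_u$ computed while all other groups are in their actual states, set
$$D_c=\chi_c\,\sigma_c\prod_{u=1}^jw\big(A_u^{-\sigma_c}\big).$$

**Lemma 3.3.** *The variable $D_c$ has mean zero given $\pi$ and $\omega$, where $\omega$ includes the other groups' signs. Moreover, $\mathbb E(\chi_c\sigma_c-D_c)^2=O(j^6S/M)$.*

*Proof.* When $\chi_c=1$, equations (2) and (5) give $P_{[j]}\prod_uw(1/A_u)=P_\emptyset\prod_uw(A_u)$. This proves the first claim.

For the second, note that $A_u^{-\sigma_c}$ is the likelihood ratio for switching the label of item $u$. By (5),
$$\Big(1-\prod_uw(A_u^{-\sigma_c})\Big)^2\le16j\sum_u\big(A_u^{-\sigma_c/2}-1\big)^2. \tag{6}$$
When $\chi_c=1$, the right side has conditional mean at most $16j^2H_c$. Apply Lemma 3.2. ∎

A block shared by two groups gives a $2\times2$ matrix of likelihoods. The next lemma describes its contribution. For a random sign with odds $A=\Pr[+1]/\Pr[-1]$, call $w(A)+w(1/A)\in[0,2]$ its *balance*.

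**Lemma 3.4.** *Let $F(\sigma,\sigma')>0$ for $\sigma,\sigma'\in\{\pm\}$, and put*
$$B(\sigma,\sigma')=F(\sigma,\sigma')\;w\!\left(\frac{F(-\sigma,\sigma')}{F(\sigma,\sigma')}\right)w\!\left(\frac{F(\sigma,-\sigma')}{F(\sigma,\sigma')}\right).$$
*Let $(\xi,\xi')$ have law proportional to $F$, with balances $\kappa,\kappa'$. Let $\bar F$ be the average entry of $F$, and let*
$$G=\min_\sigma\big(F(\sigma,+)+F(\sigma,-)\big),\qquad \gamma=\big|\mathbb E[\xi'\mid\xi=+]-\mathbb E[\xi'\mid\xi=-]\big|.$$
*Then:*

*(a) $|B(\sigma,\sigma')-B(-,-)|=O(G\gamma)$;*

*(b) $\sum_{\sigma,\sigma'}\sigma\sigma'B(\sigma,\sigma')=-\bar F\kappa\kappa'\,\mathrm{Cov}(\xi,\xi')+O(G\gamma^2)$;*

*(c) $G\gamma^2\le8\bar F\,\mathrm{Var}(\mathbb E[\xi'\mid\xi])$.*

*Proof.* Let $p_\pm=\Pr[\xi=\pm]$. Then $G/2\le4\bar Fp_+p_-\le G$. The variance in (c) equals $p_+p_-\gamma^2$, which proves (c).

Also $|\mathrm{Cov}(\xi,\xi')|=2p_+p_-\gamma$, and $0\le B\le G$ by (5). So (a) and (b) are immediate if $\gamma\ge1/100$. Assume $\gamma<1/100$ and scale $F$ so that
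$$F(-,-)=1,\quad F(+,-)=A,\quad F(-,+)=A',\quad F(+,+)=AA'r.$$

Suppose one conditional mean of $\xi'$ exceeds $1/2$ in absolute value. Then both conditional odds of $\xi'$, and its marginal odds, lie outside $(1/2,2)$. Hence $B=0$ and $\kappa'=0$, and we are done.

Otherwise $A',A'r\in[1/3,3]$ and $|\ln r|\le3\gamma$. The marginal odds of $\xi$ lie between $A$ and $Ar$. So if $A\notin[1/3,3]$, then $B=0$ and $\kappa=0$, and again we are done.

In the remaining case $G=\Theta(1)$. By (5), the entries of $B$, in the order above, are
$$w(A)w(A'),\quad w(A)w(A'r),\quad w(Ar)w(A'),\quad w(Ar)w(A'r)/r.$$
This gives (a). Their signed sum is
$$\big(w(Ar)-w(A)\big)\big(w(A'r)-w(A')\big)+w(Ar)w(A'r)(1/r-1),$$
which equals $-w(A)w(A')(r-1)+O(\gamma^2)$. Finally,
$$\bar F\,\mathrm{Cov}(\xi,\xi')=\frac{AA'(r-1)}{(1+A)(1+A')}+O(\gamma^2),\qquad \kappa=\frac{1+A}{A}\,w(A)+O(\gamma),$$
and similarly for $\kappa'$. Multiplying gives (b). ∎

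Fix two groups $c\ne c'$. We define a modified stream $\mathcal E(u,u',U)$ as follows.

- Item $u$ of $c$ and item $u'$ of $c'$ become hidden coins with signs $\xi,\xi'$. In each case, $+1$ selects the group's label $x$.
- The other items of $c$ carry their $y$-labels.
- The other items of $c'$ are in state $U\subseteq[j]\setminus\{u'\}$, where $U$ may depend on the times of $c'$.

**Lemma 3.5.** *In $\mathcal E(u,u',U)$, let $V=\mathrm{Var}\big(\mathbb E[\xi'\mid\xi,\pi,\omega]\ \big|\ \pi,\omega\big)$. Then $\mathbb E[\chi_{c'}V]\le8j^4S/M^2$.*

*Proof.* The two labels of item $u$ occur nowhere else, so this item is exchangeable with the $2M$ original coins. Let $\Gamma(i)$ be the mean of $\chi_{c'}\,\mathbb E[\xi'\mid\pi,\omega]^2$ when exactly $i$ of these $2M+1$ coins are hidden.

Disclosing $\xi$ raises the expected square of the posterior mean of $\xi'$ by $V$. Hence $\mathbb E[\chi_{c'}V\mid\nu]=\Gamma(\nu)-\Gamma(\nu+1)$. Averaging over $\nu$ telescopes to at most $\Gamma(M)/M$. By (3) and Lemma 3.2, $\Gamma(M)\le8j^4S/M$. ∎

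In $\mathcal E(u,u',\emptyset)$, each of the two groups has become a *tuple*: one hidden coin together with $j-1$ ordinary singletons. For any tuple, define $\chi$ from its times as before, and let $\kappa$ be the balance of its coin given $(\pi,\omega)$. Let $z^+=\prod_vw(A_v)$, where $v$ ranges over its $j-1$ singletons. Here $A_v$ is the factor by which (1) changes when $v$ is given the first label of the coin. Define $z^-$ in the same way using the second label.

**Lemma 3.6.** *In $\mathcal E(u,u',\emptyset)$,*
$$-\mathbb E\big[\chi_c\kappa_cz_c^+\;\chi_{c'}\kappa_{c'}z_{c'}^+\;\mathrm{Cov}(\xi,\xi'\mid\pi,\omega)\big]\le O(j^6S/M^2).$$

*Proof.* Exchanging the two labels of a coin and reversing its sign preserves the stream and the underlying distribution. For the coin of $c$, this operation exchanges $z_c^+$ and $z_c^-$, negates the covariance, and leaves the other factors unchanged. The same holds for $c'$. So the left side equals $-\mathbb E[g_cg_{c'}\mathrm{Cov}(\xi,\xi'\mid\pi,\omega)]$, where
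$$g=\chi\kappa\,(z^+-z^-)/2.$$

Since $z^\pm\in[0,1]$, we have $\mathbb Eg_c^2\le2\,\mathbb E[\chi_c(1-z_c^+)^2]$. View $\xi'$ as one more hidden coin. The transcript then has law $(P_\emptyset+P_u)/2$. When $\chi_c=1$, each $A_v$ is the likelihood ratio for switching $v$ under both components. The argument of (6) and Lemma 3.2 therefore give $\mathbb Eg_c^2=O(j^6S/M)$.

Form $M$ further tuples from the first $M$ coins and the $(j-1)M$ spare singletons. All $M+2$ tuples are exchangeable, and each $g_a$ is determined by $(\pi,\omega)$. Thus
$$0\le\frac{1}{M+2}\,\mathbb E\,\mathrm{Var}\Big(\sum_ag_a\xi_a\Bigm|\pi,\omega\Big)\le\mathbb Eg_c^2+(M+1)\,\mathbb E\big[g_cg_{c'}\mathrm{Cov}(\xi,\xi'\mid\pi,\omega)\big].$$
Rearranging proves the lemma. ∎

*Proof of Theorem 3.1.* We first show that, for $c\ne c'$,
$$\mathbb E[D_cD_{c'}]\le O(j^8S/M^2). \tag{7}$$

Fix $\omega$ with $\chi_c=\chi_{c'}=1$. Let $F_t(\sigma,\sigma')$ be the factor of block $t$ in (1) when the two groups have signs $\sigma,\sigma'$. Let $B_t(\sigma,\sigma')$ be this factor multiplied by the $w$-factors of $D_c$ and $D_{c'}$ that belong to block $t$. Then
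$$\mathbb E[D_cD_{c'}\mid\omega]=\frac14\sum_\pi\sum_{\sigma,\sigma'}\sigma\sigma'\prod_tB_t(\sigma,\sigma').$$

Call a block *shared* if it contains an item of each group. For a shared block, $B_t$ is the matrix of Lemma 3.4. For any other block, (5) shows that $B_t$ is constant in $(\sigma,\sigma')$. In all cases,
$$B_t(\sigma,\sigma')\le F_t(-,\sigma'). \tag{8}$$

Put $B_t^0=B_t(-,-)$ and $e_t=B_t-B_t^0$. Expanding according to the first two factors $e_t$ that are chosen gives
$$\prod_tB_t=\prod_tB^0_t+\sum_te_t\prod_{v\ne t}B^0_v+\sum_{t<t'}e_te_{t'}\prod_{v<t',\,v\ne t}B^0_v\prod_{v>t'}B_v .$$
Both sums range over shared blocks only. The first term cancels when summed against $\sigma\sigma'$. By Lemma 3.4(b), the second term contributes
$$-\sum_{t\text{ shared}}\bar F_t\,\kappa_t\kappa'_t\,\mathrm{Cov}_t\prod_{v\ne t}B_v^0, \tag{9}$$
plus errors of size $O(G_t\gamma_t^2\prod_{v\ne t}B_v^0)$.

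*The main terms.* Suppose block $t$ contains items $u$ and $u'$. Then $\bar F_t\prod_{v\ne t}F_v(-,-)$ is the probability of $\pi$ in $\mathcal E(u,u',\emptyset)$, and
$$\prod_{v\ne t}B_v^0=z_c^+z_{c'}^+\prod_{v\ne t}F_v(-,-).$$
If $u$ and $u'$ lie in different blocks, their posterior covariance in $\mathcal E(u,u',\emptyset)$ is zero. So, after summing over $\pi$ and averaging over $\omega$, expression (9) becomes the sum over all $(u,u')$ of the left side of Lemma 3.6. This is at most $O(j^8S/M^2)$.

*The errors.* By Lemma 3.4(a),
$$|e_te_{t'}|=O\big(G_tG_{t'}(\gamma_t^2+\gamma_{t'}^2)\big).$$
Use (8), and the bound $G_v\le F_v(-,-)+F_v(-,+)$ for the block whose $\gamma$ does not appear. The third term of the expansion and the earlier errors are then bounded by a constant times a sum of terms
$$G_t\gamma_t^2\prod_{v\ne t}F_v(-,\sigma'_v). \tag{10}$$

Each such term is specified by the items $u,u'$ in block $t$, at most one further item of $c'$, and $O(1)$ signs. There are $O(j^3)$ specifications. For each one, the signs $\sigma_v'$ put the remaining items of $c'$ in a state $U$ that depends only on the times of $c'$.

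By Lemma 3.4(c), the sum of (10) over $\pi$ is at most $8\,\mathbb E[V\mid\omega]$ in $\mathcal E(u,u',U)$. As $V\ge0$, we may drop every restriction on $\omega$ except $\chi_{c'}=1$. Lemma 3.5 then bounds the total error by $O(j^7S/M^2)$. This proves (7).

*Conclusion.* Put $R_c=\chi_c\sigma_c-D_c$. By the first part of Lemma 3.3, $\mathbb E[fD_c]=0$ and $\mathbb E[R_cR_{c'}]=\mathbb E[D_cD_{c'}]$. Since $b\le M$,
$$\Big(\mathbb E\Big[f\sum_c\chi_c\sigma_c\Big]\Big)^2\le\mathbb E\Big(\sum_cR_c\Big)^2\le O\Big(\frac{bj^6S}{M}+\frac{b^2j^8S}{M^2}\Big)=O\Big(\frac{bj^8S}{M}\Big).$$

Sum the square root of this bound over $T=2,4,\dots,2^{\lceil\log_2M\rceil}$. Each group has $\chi_c=1$ for exactly one of these values, unless two of its items share a block at the finest scale. That happens with probability at most $j^2/M$. By Cauchy–Schwarz, such groups contribute at most $j\sqrt{b/M}$. ∎

## 4 Indistinguishable Fingerprints

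**Theorem 4.1** (Indistinguishability Theorem)**.** *Let $\Phi$ and $\Phi'$ be fingerprints of sequences in $[n]^m$, and suppose $\Phi$ is $L$-sparse. Then every algorithm $\mathcal A$ of cost $S$ satisfies*
$$d_{TV}\big(\mathcal A(\Phi),\mathcal A(\Phi')\big)=O\left(L^6\log^3m\,\sqrt{\frac{S\,(1+W(\Phi,\Phi'))}{m}}\right).$$

We change one entry of the fingerprint at a time, paying for each change with singletons. Theorem 3.1 applies when the entry is random, so we first remove that randomness.

**Lemma 4.2.** *Fix $j,M\ge2$ and all entries of a fingerprint other than $\Phi_0,\Phi_1,\Phi_j$. Let $\Lambda(z)$ be the mean of $f$ when $\Phi_j=z$. Suppose that $\Phi_0,\Phi_1\ge4jM$ whenever $a\le z\le a'$. Then*
$$|\Lambda(a')-\Lambda(a)|=O\Big(\eta\,\big(\log^2m+\sqrt{m/M}\,(\sqrt{a'}-\sqrt a)\big)\Big),\qquad\eta=j^4\log M\sqrt{S/M}.$$

*Proof.* Let $Z_r=\mathrm{Bin}(2r,\frac12)-r$, and put $\Lambda_r(z)=\mathbb E\Lambda(z+Z_r)$ for $r\le z$. Apply Theorem 3.1 with $b=2r+1\le M$ groups, starting from the fingerprint with $\Phi_j=z-r$. By symmetry among the groups, $\mathbb E[f\sum_c\sigma_c]=\frac b2(\Lambda_r(z+1)-\Lambda_r(z))$. Hence
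$$|\Lambda_r(z+1)-\Lambda_r(z)|=O\big(\eta/\sqrt{2r+1}\big). \tag{11}$$
The construction needs at most $(2j+1)M$ singletons and $3M$ unused labels. These are available whenever $z-r$ is within $M/2$ of $[a,a']$, as it will be below.

First suppose $a'\le2a+1$. Let $r$ be the largest of $0,1,2,4,\dots$ that is at most $\min\{a,(M-1)/2\}$. Then $2r+1=\Omega((a+1)M/m)$, and (11) gives
$$|\Lambda_r(a')-\Lambda_r(a)|=O\big(\eta\sqrt{m/M}\,(\sqrt{a'}-\sqrt a)\big).$$

Next, $\Lambda_{2i}(z)=\mathbb E\Lambda_i(z+Z_i)$ and $\mathbb E|Z_i|\le\sqrt i$. So for $z\in\{a,a'\}$ and $2i\le r$, inequality (11) gives $|\Lambda_{2i}(z)-\Lambda_i(z)|=O(\eta)$. Likewise $|\Lambda_1(z)-\Lambda_0(z)|=O(\eta)$ if $r\ge1$. Therefore $|\Lambda_r(z)-\Lambda(z)|=O(\eta\log m)$.

For general $a'$, split $[a,a']$ into $O(\log m)$ ranges of the kind just treated and add the bounds. ∎

*Proof of Theorem 4.1.* Write $W=W(\Phi,\Phi')$ and $M=\lfloor m/(8L^2)\rfloor$. The claim is trivial unless $M\ge2$, $W\le m/(36L^2)$ and $SW\le m$, so assume all three. By Cauchy–Schwarz,
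$$\sum_{j\ge2}j\,|\Phi_j-\Phi'_j|\le2\sqrt{mW}+W\le\frac m{2L}.$$
Change the entries $\Phi_j$, $j\ge2$, to $\Phi_j'$ one after another. By this inequality, every intermediate fingerprint has at least $m/(2L)\ge4LM$ singletons and at least that many unused labels.

For $j\le L$, apply Lemma 4.2, with $\eta=O(L^5\log m\sqrt{S/m})$. Since $\sum_{j\ge2}|\sqrt{\Phi_j}-\sqrt{\Phi'_j}|\le\sqrt W$, these steps change $\mathbb Ef$ by at most the claimed amount.

For $j>L$ we have $\Phi_j=0$, so $\sum_{j>L}j^2\Phi_j'\le W$. Create these labels one at a time using Lemma 2.3. The total change is $O(L^2\log m\cdot SW/m)$, which is within the claimed bound because $SW\le m$. ∎

**Remark:** The proof also applies when $\Phi$ has labels of multiplicity above $L$, provided $\Phi_0,\Phi_1\ge m/L$. In that case, replace the terms of $W$ with $j>L$ by $j^2|\Phi_j-\Phi'_j|$.

## 5 The Canonical Sketch

**Theorem 5.1** (Simulation Theorem)**.** *For all $L$ and $S$ there is a one-pass algorithm using $\tilde O(S)$ bits with the following guarantee. On any stream in any order, with fingerprint $\Phi$, with probability at least $0.99$ it either correctly reports that $\Phi$ is not $L$-sparse, or outputs a fingerprint $\hat\Phi$ such that*
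$$d_{TV}\big(\mathcal A(\Phi),\mathcal A(\hat\Phi)\big)\le0.01\quad\text{for every algorithm }\mathcal A\text{ of cost at most }S.$$

The sketch uses distinct sampling [16] for the small multiplicities. It checks for large ones by subsampling at geometrically decreasing rates, as in [19]. We use two known tools, each with failure probability $(mn)^{-C}$ for a large constant $C$. The *second moment* of a stream is $\sum_jj^2\Phi_j$.

- The AMS sketch [1] estimates the second moment within a factor of 2 using $\mathrm{polylog}(mn)$ bits.
- CountSketch [10] uses $K\,\mathrm{polylog}(mn)$ bits. It estimates every multiplicity within $\pm\sqrt{\mu/K}$, where $\mu$ is the second moment of its input.

---

**Algorithm 1** Canonical sketch $(L,K)$

If $K\ge m$, store the stream, and let $\Phi$ be the only candidate if it is $L$-sparse. Otherwise set $\ell=C\log m$ and run Steps 1–3 in parallel. All sampling is by pairwise independent hashing of labels.

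1. Sample each label with probability $\rho$, the power of two in $[K/m,2K/m)$. Count the sampled labels exactly, failing if more than $2000K$ of them occur. Let $N_j$ be the number with count $j$.
2. Run the AMS sketch. Raise an alarm if its estimate exceeds $2Lm$.
3. For $i=0,\dots,\lfloor\log_2m\rfloor$, sample each label with probability $2^{-i}$ and run CountSketch on the sampled labels. Put $\theta_i=\sqrt{4Lm\ell/(2^iK)}$. Raise an alarm if a sampled label has an estimate above $L+\theta_i$.
4. After an alarm there are no candidates. Otherwise the candidates are the $L$-sparse fingerprints $\hat\Phi$ with
$$\sum_{j=2}^{2L}j^2\Big(\sqrt{N_j}-\sqrt{\rho\hat\Phi_j}\Big)^2\le8000L^3.$$

---

**Lemma 5.2.** *Algorithm 1 uses $\tilde O(K)$ bits. With probability at least $0.99$, both of the following hold: if $\Phi$ is $L$-sparse then it is a candidate; and every candidate satisfies $W(\hat\Phi,\Phi)=O(L^3\log^3m\cdot m/K)$.*

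*Proof.* Assume $K<m$. Step 1 fails with probability at most $0.001$. Each $N_j$ has mean $\rho\Phi_j$ and variance at most $\rho\Phi_j$, so $\mathbb E(\sqrt{N_j}-\sqrt{\rho\Phi_j})^2\le1$. By Markov's inequality, $\Phi$ satisfies the inequality in Step 4 with probability at least $0.999$. In that case, for every candidate, the terms of $W(\hat\Phi,\Phi)$ with $j\le2L$ sum to $O(L^3/\rho)$.

A sparse stream has second moment at most $Lm$, and a second moment above $4Lm$ raises an alarm. So assume it is at most $4Lm$. For large $C$, the following hold for all $i$ with probability at least $0.995$.

- All errors at level $i$ are at most $\theta_i$. This follows from Markov's inequality for the second moment of the sampled stream.
- If more than $\ell2^i$ labels have multiplicity above $L+2\theta_i$, one of them is sampled at level $i$. This follows from Chebyshev's inequality.

Hence a sparse stream raises no alarm.

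Conversely, suppose there is no alarm. For $j\ge2L$, let $i\ge0$ be least with $\theta_i<j/4$, so that $j>L+2\theta_i$. If $i=0$, no label has multiplicity $j$ or more. Otherwise at most $\ell2^i$ labels do, a bound that is trivial when $2^i>m$. Minimality of $i$ gives $\ell2^i\le128Lm\ell^2/(Kj^2)$. Summing over $j=2L,4L,\dots$ yields
$$\sum_{j>2L}j^2\Phi_j=O(Lm\log^3m/K).$$
These are the remaining terms of $W(\hat\Phi,\Phi)$. ∎

*Proof of Theorem 5.1.* Run Algorithm 1 with $K=C'SL^{15}\log^9m$ for a large constant $C'$. Output any candidate, and report "not sparse" if there is none. If $K\ge m$, the output is exact. Otherwise Lemma 5.2 gives $1+W(\hat\Phi,\Phi)=O(L^3\log^3m\cdot m/K)$. Since $\hat\Phi$ is sparse, Theorem 4.1 bounds the distance by $O(1/\sqrt{C'})$. ∎

**Corollary 5.3.** *Let $\mathcal Y$ and $\mathcal N$ be disjoint nonempty sets of fingerprints, with every member of $\mathcal Y$ being $L$-sparse. Let $W^*$ be the minimum of $W$ over $\mathcal Y\times\mathcal N$. The least cost of distinguishing $\mathcal Y$ from $\mathcal N$ with error $1/3$ is*
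$$\tilde\Theta\Big(1+\frac m{1+W^*}\Big).$$
*The upper bound holds for one pass in adversarial order. The lower bound holds for any number of passes in random order.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, take $K=\min\{m,\lceil C'L^3\log^3m\cdot m/W^*\rceil\}$ and accept if some candidate lies in $\mathcal Y$. Lemma 5.2 gives correctness. ∎

## 6 Property Testing

We now return to the source of the stream. A *symmetric testing problem* is a pair of sets $\mathcal Y,\mathcal N$ of distributions on $[n]$, each closed under relabeling. For a distribution $p$ and sample size $m$, define the Poisson expected fingerprint
$$\varphi_j(p)=\sum_{i\in[n]}e^{-mp_i}\frac{(mp_i)^j}{j!}.$$

**Definition 6.1.** *A distribution $p$ is* $L$-sparse at sample size $m$ *if $\max_ip_i\le L/m$ and $\varphi_1(p)\ge m/L$.*

The second condition says, roughly, that a $1/L$ fraction of the probability mass is still unseen. Every $p$ with $\max_ip_i\le1/m$ is 3-sparse.

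**Theorem 6.2** (Canonical Testing Theorem for Streams)**.** *Consider a symmetric testing problem whose yes-distributions are $L$-sparse at sample size $m$, and whose no-distributions are arbitrary. Suppose some algorithm of cost $S$ solves it from $m$ samples with error at most $\delta$. Then it can be solved from the canonical sketch of the same $m$ samples, in one pass and $\tilde O(S)$ bits, with error at most $\delta+0.03$.*

*Proof.* We may assume that $m\ge CL^2\log m$ for a large constant $C$, since otherwise the sketch can store the whole sample. Let $p$ be $L$-sparse, and let $J$ be a sufficiently large multiple of $L+\log m$. Since $\varphi_j(p)\le mL^{j-1}/j!$, we have $\sum_{j>J}j^2\varphi_j(p)\le m^{-3}$. Also $\varphi_0(p)\ge\varphi_1(p)/L\ge m/L^2$.

With a Poisson$(m)$ number of samples, $\Phi_j$ is a sum of independent indicators with mean $\varphi_j(p)$. Conditioning on exactly $m$ samples multiplies probabilities by $O(\sqrt m)$. So by Chernoff bounds, with probability at least $0.99$, we have $\Phi_j=0$ for $j>J$ and $|\sqrt{\Phi_j}-\sqrt{\varphi_j(p)}|=O(\sqrt{\log m})$ for $0\le j\le J$. In that event,
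$$\Phi\text{ is }L'\text{-sparse with }L'=O(L^2+\log m),\qquad W(\Phi,\varphi(p))=\tilde O(1). \tag{12}$$

Let $\mathcal A$ be the given algorithm. Drawing an answer from $\mathcal A(\Phi)$ amounts to running $\mathcal A$ on a randomly relabeled source, so it errs with probability at most $\delta$. Apply Theorem 5.1 with parameter $L'$. Reject if it reports "not sparse", and otherwise draw the answer from $\mathcal A(\hat\Phi)$. The failure of (12) on a yes-instance, the failure of the sketch, and the replacement of $\Phi$ by $\hat\Phi$ each add at most $0.01$ to the error. ∎

When both sides are sparse, the trade-off can be read off from the expected fingerprints.

**Theorem 6.3** (Optimal Trade-off)**.** *Consider a symmetric testing problem all of whose distributions are $L$-sparse at sample size $m$, and let*
$$W_m^*=\inf_{p\in\mathcal Y,\ q\in\mathcal N}W\big(\varphi(p),\varphi(q)\big).$$
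*If $m$ samples suffice for error $1/3$ with unlimited space, then the least cost of achieving this error with $m$ samples is*
$$\tilde\Theta\Big(\frac m{1+W_m^*}\Big),$$
*and this is attained in one pass. Moreover, $m$ samples do suffice once $W_m^*$ exceeds a threshold that is $\tilde O(1)$.*

*Proof.* As before, assume $m\ge CL^2\log m$. Choose $p\in\mathcal Y$ and $q\in\mathcal N$ with $W(\varphi(p),\varphi(q))\le W^*_m+1$. By (12) and the triangle inequality, with probability at least $0.98$ their sample fingerprints are sparse and satisfy $W=\tilde O(1+W^*_m)$. For any correct algorithm, Theorem 4.1 then gives
$$\tfrac13\le0.02+\tilde O\Big(\sqrt{S(1+W_m^*)/m}\Big).$$
This is the lower bound.

If $W^*_m$ is below the threshold, store the sample. Otherwise run Algorithm 1 with $L'$ and a sufficiently large $K=\tilde O(m/W_m^*)$; note that $W_m^*=O(Lm)$. By Lemma 5.2 and (12), with probability at least $0.98$ there is a candidate, and every candidate $\hat\Phi$ satisfies $W(\hat\Phi,\varphi(p))<W_m^*/4$ for the true source $p$. Take any candidate, and accept if this inequality holds for some member of $\mathcal Y$. By the triangle inequality, the answer is correct. ∎

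**Example:** Fix $r\ge2$, and let constants depend on $r$. An *even unit* has $\binom rv$ labels of weight $v$ for each even $v\in\{0,\dots,r\}$. An *odd unit* is defined likewise for odd $v$. Both have $2^{r-1}$ labels, and their power sums agree below order $r$ and differ at order $r$.

Let $p$ consist of $N=n/2^{r-1}$ even units, normalized. Obtain $q$ by replacing $\epsilon N$ of them with odd units. Suppose $m\le cn$ for a small constant $c$, and let $\lambda=\Theta(m/n)$ be the expected count of a label of weight one.

Up to sign, $\varphi_j(q)-\varphi_j(p)$ is $\epsilon N$ times the $r$-th finite difference of $e^{-z}z^j/j!$ at $0$ with step $\lambda$. Its size is $O(\epsilon N\lambda^r)$ for $j<r$, $\Theta(\epsilon N\lambda^r)$ for $j=r$, and $O(\epsilon N(r\lambda)^j/j!)$ for $j>r$. Also $\varphi_j(p)=\Omega(N\lambda^j/j!)$, and $\varphi_r(p),\varphi_r(q)=O(N\lambda^r)$. Hence $W_m^*=\Theta(\epsilon^2m^r/n^{r-1})$.

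Once this quantity exceeds a fixed power of $\log n$, the least cost of telling the relabelings of $p$ from those of $q$ is
$$\tilde\Theta\big(\epsilon^{-2}(n/m)^{r-1}\big).$$

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[3] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang. Streaming symmetric norms via measure concentration. In *STOC*, 2017.

[4] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024.

[5] M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *STOC*, 2013.

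[6] V. Braverman and R. Ostrovsky. Zero-one frequency laws. In *STOC*, 2010.

[7] C. L. Canonne and J. Q. Yang. Simpler distribution testing with little memory. In *SOSA*, 2024.

[8] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *STOC*, 2008.

[9] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[10] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theor. Comput. Sci.*, 2004.

[11] J. Y. Chen, P. Indyk, and D. P. Woodruff. Space-optimal profile estimation in data streams with applications to symmetric functions. arXiv:2311.17868, 2023.

[12] S. Chien, K. Ligett, and A. McGregor. Space-efficient estimation of robust statistics and distribution testing. In *Innovations in Computer Science*, 2010.

[13] M. Crouch, A. McGregor, G. Valiant, and D. P. Woodruff. Stochastic streams: Sample complexity vs. space complexity. In *ESA*, 2016.

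[14] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.

[15] B. Ghazi, P. Kamath, and M. Sudan. Communication complexity of permutation-invariant functions. In *SODA*, 2016.

[16] P. B. Gibbons. Distinct sampling for highly-accurate answers to distinct values queries and event reports. In *VLDB*, 2001.

[17] S. Guha and A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM J. Comput.*, 2009.

[18] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[19] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[20] Q. Li and X. Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960, 2025.

[21] S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. In *FOCS*, 2023.

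[22] Z. Lyu and Z. Huang. Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.

[23] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[24] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[25] P. Valiant. Testing symmetric properties of distributions. In *STOC*, 2008.

[26] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *STOC*, 2012.
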